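\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[sc]{titlesec}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\minimise}{minimise}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DLD}{\mathcal{D}_{\mathrm{LD}}}
\newcommand{\DVN}{\mathcal{D}_{\mathrm{VN}}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\PNP}{\mathrm{P}=\mathrm{NP}}

\title{A Complexity Dichotomy for Preconditioner Design\\ via Bregman Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
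\maketitle

\begin{abstract}
\noindent
We consider preconditioners for a real positive definite matrix $A+B$ that add to $A$ a positive semidefinite matrix of rank at most $r$, chosen to minimise a spectral Bregman divergence. The minimiser is known in closed form for the squared Frobenius norm and for the log determinant divergence, and hence for the shifts of the latter. We prove that, unless $\PNP$, these are the only tractable cases when $r$ is part of the input. For every other seed function with a continuous positive second derivative, the problem has no polynomial-time approximation scheme. This holds even if $A$ has two distinct eigenvalues and the condition numbers of $A$ and $A+B$ are arbitrarily close to one. For the von Neumann divergence with spectra in $[1,\kappa]$, $\kappa\le 2$, the best polynomial-time approximation ratio is $1+\Theta(\log^2\kappa)$ under the same assumption, and a shifted truncation attains this order. Without a bound on $\kappa$, solving that problem to exponentially small relative error is NP-hard already for $r=1$. The main step is an inapproximability theorem for weighted low-rank approximation in which the weight matrix has just four constant blocks.
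\end{abstract}

\section{Introduction}

Let $S=A+B\in\R^{n\times n}$, where $A=QQ^\top$ is positive definite and $B$ is positive semidefinite. If systems with $A$ are cheap to solve, then so are systems with $A+X$ for any $X$ of low rank, which makes $A+X$ a convenient preconditioner for $S$. Bock and Andersen \cite{BA} compare the two choices
\begin{equation}\label{eq:two}
\tilde S_r=A+B_r,\qquad \widehat S_r=Q(I+G_r)Q^\top,\qquad G=Q^{-1}BQ^{-\top},
\end{equation}
where the subscript $r$ on $B$ and $G$ denotes a truncated singular value decomposition (SVD). Each of them solves a problem of the form
\begin{equation}\label{eq:problem}
\minimise_{X\succeq 0}\quad \D_f(A+X,\,S)\qquad\text{s.t.}\quad \rank(X)\le r,
\end{equation}
in which $\D_f$ is the Bregman divergence generated by a scalar function $f$. The first corresponds to the squared Frobenius norm, and the second to the log determinant divergence. The third divergence introduced in \cite{BA}, that of von Neumann, is left without a solution of \eqref{eq:problem}, and the closing section of that paper proposes the study of further divergences. We determine for which $f$ this programme can be carried out.

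Our main result is a dichotomy, Theorem \ref{thm:dichotomy}. The preconditioners in \eqref{eq:two} are the endpoints of a one-parameter family of closed-form minimisers, obtained by shifting $A$. For every twice continuously differentiable $f$ with $f''>0$ outside the corresponding family of divergences, there is a constant factor within which \eqref{eq:problem} is NP-hard to approximate. Here $r$ is part of the input and all matrices are real.

Section \ref{sec:local} identifies a scalar $\gamma$ that measures how far a divergence is from this family, and illustrates it with a small example. Section \ref{sec:weighted} proves Theorem \ref{thm:weighted}, on low-rank approximation with the two weights $1\pm\gamma$. The dichotomy follows in Section \ref{sec:dichotomy}, where we also see that, for small $\gamma$ and small $B$, the hardness factor $1+c|\gamma|$ has the right order. Section \ref{sec:vn} treats the von Neumann divergence, first for well-conditioned matrices and then for updates of rank one. We summarise in Section \ref{sec:summary}.

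\subsection{Related Work}

Matrix nearness problems in Bregman divergences were developed in \cite{DT,KSD}. The known solutions of problems such as \eqref{eq:problem} rest on an invariance. For losses that are invariant under congruence, optimal low-rank updates are given by a generalised eigendecomposition \cite{Spantini,BA}, and an indefinite remainder $B$ is treated in \cite{BA2}. When both the loss and the constraint are orthogonally invariant, the problem reduces to one about eigenvalues \cite{BJ,Wang}. This second argument applies to \eqref{eq:problem} if $A$ is a multiple of the identity, and we show that two distinct eigenvalues already make the problem hard. The hardness results of \cite{TVX} concern a different question, in which a diagonal term must be found together with the low-rank term.

Weighted low-rank approximation is NP-hard even at rank one \cite{GG}, but the weights in that reduction encode the instance. For weight matrices of low rank, \cite{RSW} gives approximation schemes whose running time is exponential in the target rank. Theorem \ref{thm:weighted} shows that, unless $\PNP$, this dependence cannot be made polynomial, even for weight matrices of rank two. We are not aware of an earlier hardness result for such weights, or for \eqref{eq:problem}. Quadratic optimisation over Grassmannians and orthogonal groups is known to be hard when the quadratic form is part of the input \cite{LLY,BRS}. In our setting the quadratic form depends only on the dimension, so the instance has to enter through the linear term.

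We borrow two ideas. Divided differences of $f'$, and the special role of linear fractional functions among them, go back to L\"owner \cite{Loewner}. The use of Kazhdan's property (T) to obtain spectral gaps is due to Margulis \cite{Margulis}, and applying such gaps to the conjugation action on matrices is a standard construction of quantum expanders \cite{Harrow}.

\subsection{Notation \& Preliminaries}

\begin{definition}
A \emph{seed} is a function $f\in C^2(0,\infty)$ with $f''>0$. Its divergence is
\[
\D_f(P,S)=\Tr\big(f(P)-f(S)-f'(S)(P-S)\big),\qquad P,S\succ0.
\]
The seeds $x^2$, $-\log x$ and $x\log x-x$ give $\|P-S\|_F^2$, $\DLD$ and $\DVN$, respectively.
\end{definition}

\begin{definition}
For a fixed seed, a \emph{$\rho$-approximation algorithm} takes rational $A$, $B$ and an integer $r$, runs in time polynomial in their bit length, and returns a feasible rational $X$ whose objective value in \eqref{eq:problem} is at most $\rho$ times the minimum.
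\end{definition}

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle X,Y\rangle=\Tr(X^\top Y)$. If $(\lambda_i,u_i)$ and $(\mu_j,v_j)$ are the eigenpairs of $P$ and $S$, then \cite{KSD}
\begin{equation}\label{eq:double}
\D_f(P,S)=\sum_{i,j}(u_i^\top v_j)^2\,d_f(\lambda_i,\mu_j),\qquad d_f(x,y)=\int_y^x(x-s)f''(s)\,ds.
\end{equation}
In particular, if $f''\le cg''$ on an interval containing both spectra, then $\D_f(P,S)\le c\,\D_g(P,S)$. We also use Mirsky's inequality, which says that the $\ell_2$ distance between the ordered singular values of $X$ and $Y$ is at most $\|X-Y\|_F$. This and the other standard facts of perturbation theory below can be found in \cite{Bhatia}.

\section{Local Properties of a Divergence}\label{sec:local}

Let $f'[x,y]=(f'(x)-f'(y))/(x-y)$, with $f'[x,x]=f''(x)$. For $M\succ0$ with eigenpairs $(\mu_i,u_i)$, put
\[
\Hs_M(E)=\sum_{i,j}f'[\mu_i,\mu_j]\,(u_i^\top Eu_j)^2 .
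\]
By the Daleckii--Krein formula \cite[Theorem V.3.3]{Bhatia} and Taylor's theorem,
\begin{equation}\label{eq:taylor}
\D_f(P,S)=\int_0^1(1-s)\,\Hs_{S+s(P-S)}(P-S)\,ds.
\end{equation}
Suppose now that $A=\diag(aI,bI)$ with $0<a<b$, and let $J=\diag(I,-I)$ be partitioned in the same way. Define
\[
w=\frac{f'[a,b]}{\sqrt{f''(a)f''(b)}},\qquad \gamma=\gamma(a,b)=\frac{1-w}{1+w},\qquad
\|E\|_\gamma^2=\|E\|_F^2+\gamma\langle E,JEJ\rangle .
\]
The last expression gives weight $1+\gamma$ to the entries of the diagonal blocks and weight $1-\gamma$ to the others. With $Z=\diag(f''(a)^{1/4}I,f''(b)^{1/4}I)$ we have
\begin{equation}\label{eq:model}
\Hs_A(E)=(1+\gamma)^{-1}\|ZEZ\|_\gamma^2 .
\end{equation}

A small example shows what changes when $\gamma\ne0$. Let $n=2$, $ZBZ=I$ and $ZXZ=vv^\top$. Then
\[
\Hs_A(X-B)=(v_1^2-1)^2+(v_2^2-1)^2+2w\,v_1^2v_2^2 .
\]
For $w=1$ every unit vector is a minimiser, as the Eckart--Young theorem predicts. For $w>1$ only the coordinate vectors remain. For $w<1$ the minimisers are $v=(\pm1,\pm1)/\sqrt{1+w}$, so the best update is not diagonal although $A$ and $B$ are. Any $w\neq1$ thus turns a circle of minimisers into a discrete choice.

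\begin{lemma}\label{lem:affine}
If $(f'')^{-1/2}$ is not affine on $(0,\infty)$, then there is a point $x_0>0$ such that every neighbourhood of $x_0$ contains rational numbers $a<b$ with $\gamma(a,b)\ne0$.
\end{lemma}
\begin{proof}
A locally affine function on an interval is affine, so there is an $x_0$ near which $(f'')^{-1/2}$ is not affine. Suppose that $\gamma$ vanishes for all pairs in an open interval around $x_0$, and fix $a<x_0$ in it. For $x>a$ in the interval, $y(x)=f'(x)-f'(a)>0$ satisfies $y'=y^2/(f''(a)(x-a)^2)$. Hence $1/y=1/(f''(a)(x-a))+k$ for a constant $k$. It follows that $f''(x)^{-1/2}=f''(a)^{1/2}(x-a)/y(x)$ is affine, a contradiction. By continuity of $\gamma$, the pair can be taken rational.
\end{proof}

The next lemma shows that \eqref{eq:model} describes the divergence for small $B$, uniformly in the dimension.

\begin{lemma}\label{lem:local}
Fix $f$, $a<b$ and $\zeta>0$. There is a $\tau>0$ with the following property for all $n$. Let $A=\diag(aI,bI)$ and $B,X\succeq0$, with $\|B\|_F\le\tau$. If $\D_f(A+X,S)\le2\D_f(A,S)$ or $\Hs_A(X-B)\le2\Hs_A(B)$, then
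\[
(1+\zeta)^{-1}\,\tfrac12\Hs_A(X-B)\le\D_f(A+X,S)\le(1+\zeta)\,\tfrac12\Hs_A(X-B).
\]
\end{lemma}
\begin{proof}
Here the constants depend only on $f$, $a$ and $b$, and $\tau\le1$. For matrices with spectra in $[a,b+2]$, the divergence is comparable to the squared Frobenius distance, so $\D_f(A,S)=O(\tau^2)$. If $A+X$ has an eigenvalue above $b+2$, then \eqref{eq:double} gives $\D_f(A+X,S)\ge d_f(b+2,b+1)>0$. For small $\tau$ the first hypothesis excludes this, and therefore implies $\|X-B\|_F=O(\tau)$. The second hypothesis implies the same, since $\Hs_A$ is comparable to $\|\cdot\|_F^2$.

Every $M$ on the segment from $S$ to $A+X$ thus has $\|M-A\|_2=O(\tau)$. Its eigenvalues form two clusters within $O(\tau)$ of $a$ and $b$. By the Davis--Kahan theorem, the spectral projectors of the clusters are within $O(\tau)$ of those of $A$ in the spectral norm. In $\Hs_M(E)$, first replace each eigenvalue by $a$ or $b$, and then replace the two projectors by those of $A$. As $f'[\cdot,\cdot]$ is continuous, the total change is $o(1)\|E\|_F^2$ as $\tau\to0$, uniformly in $n$. Now apply \eqref{eq:taylor}.
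\end{proof}

\begin{remark}
For smooth $f$, a Taylor expansion gives $\gamma(a,b)=\frac1{24}\mathcal S(a)(b-a)^2+O((b-a)^3)$, where $\mathcal S$ is the Schwarzian derivative of $f'$. For the $\beta$-divergences, given by $f''(x)=x^{\beta-2}$, one finds $\mathcal S(x)=\beta(2-\beta)/(2x^2)$. The zeros $\beta=2$ and $\beta=0$ correspond to the two preconditioners in \eqref{eq:two}.
\end{remark}

\section{Low-rank Approximation with Two Weights}\label{sec:weighted}

A truncated SVD minimises $\|X-B\|_\gamma^2$ over matrices of rank at most $r$ to within the factor $(1+|\gamma|)/(1-|\gamma|)$. In this section we prove that the excess over one cannot be reduced by more than an absolute constant factor.

\begin{theorem}\label{thm:weighted}
There is an absolute constant $c_0\in(0,1/8]$ such that the following holds for every fixed rational $\gamma$ with $0<|\gamma|\le c_0$. Let $J=\diag(I_{2r},-I_{2r})$. Unless $\PNP$, no polynomial-time algorithm finds, for every $r$ and every rational $B\succ0$ of order $4r$, a matrix $X$ of rank at most $r$ with
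\[
\|X-B\|_\gamma^2\le(1+c_0|\gamma|)\min_{\rank(Y)\le r}\|Y-B\|_\gamma^2 .
\]
The same is true if $X$ and $Y$ are required to be positive semidefinite.
\end{theorem}

The reduction is from the maximum cut problem. Let $\Gamma$ be a graph on $m$ vertices with maximum degree at most three and adjacency matrix $M_\Gamma$. For $s\in\{\pm1\}^m$, let $u(s)$ count the edges whose ends have the same sign, and put $\varphi=\min_su(s)/m\le3/2$. There is a constant $\xi>0$ such that it is NP-hard to compute $\varphi$ to within an additive error $\xi$ \cite{AK,BK}.

We fix a small rational $\theta\in(0,1)$, whose value is chosen at the end. Throughout this section, $C$ and $O(\cdot)$ denote absolute constants, which do not depend on $\theta$, $\gamma$ or $\Gamma$. Replacing $\Gamma$ by two disjoint copies leaves $\varphi$ unchanged, so we may assume that some optimal $s$ has $\sum_vs_v=0$. We may also assume that $m\ge\theta^{-2}$.

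\subsection{Rigid Sign Matrices}

Let $p$ be the least prime with $p\ge m$, and put $d=p^2+p+1$, $N=md$ and $D_s=\diag(s)\otimes I_d$. Note that $d\ge2m$ and $\sqrt m\le\theta^2\sqrt N$. A bounded number of commutation relations suffices to force an orthogonal matrix to be close to some $D_s$.

\begin{lemma}\label{lem:rigid}
One can construct in polynomial time signed permutation matrices $g_1,\dots,g_8$ of order $N$, with $g_8=I$, that commute with every $D_s$ and satisfy, for every orthogonal $R$,
\[
\min_{s\in\{\pm1\}^m}\|R-D_s\|_F\le C\Big(\max_l\|Rg_l-g_lR\|_F+\sqrt m\Big).
\]
\end{lemma}
\begin{proof}
The group $\mathrm{SL}_3(\mathbb Z)$ is generated by the six matrices $I+e_ie_j^\top$, $i\ne j$, and has property (T) \cite{BHV}. That is, in every orthogonal representation, the distance from a vector to the subspace of fixed vectors is at most $C$ times the largest distance by which one of these generators moves it. The group acts doubly transitively on the $d$ points of the projective plane over $\mathbb F_p$. Let $\pi_1,\dots,\pi_6$ be the permutation matrices of the generators, and set $g_l=I_m\otimes\pi_l$ for $l\le6$.

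Next take $m$ rows of the Sylvester--Hadamard matrix whose order lies in $(d/2,d]$, and pad them with ones to vectors $z_1,\dots,z_m\in\{\pm1\}^d$. Any two differ in at least $d/4$ positions. Let $g_7$ be the diagonal matrix with diagonal $(z_1,\dots,z_m)$.

Write $\delta$ for the bracket in the statement. Apply property (T) to the action on $\R^{N\times N}$ by conjugation. By double transitivity, the projection of $R$ onto the fixed matrices has the form
\[
R'=R_1\otimes(I-\mathbf 1\mathbf 1^\top/d)+R_2\otimes\mathbf 1\mathbf 1^\top/d ,
\]
and $\|R-R'\|_F\le C\delta$. Since $R'$ is an average of orthogonal conjugates of $R$, both $R_1$ and $R_2$ are contractions. Hence $\|R'-R_1\otimes I\|_F=\|R_2-R_1\|_F\le2\sqrt m$, and $\|R-R_1\otimes I\|_F\le C\delta$.

The commutator of $R_1\otimes I$ with $g_7$ therefore has Frobenius norm at most $C\delta$. Its squared norm is
\[
\sum_{i,j}(R_1)_{ij}^2\|z_i-z_j\|_2^2\ \ge\ d\sum_{i\ne j}(R_1)_{ij}^2 .
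\]
So $R$ is within $C\delta$ of $\diag(t)\otimes I$, where $t$ is the diagonal of $R_1$. Mirsky's inequality now gives $d\sum_v(|t_v|-1)^2\le C\delta^2$, and we take $s_v$ to be the sign of $t_v$.
\end{proof}

\subsection{From Cuts to Orthogonal Matrices}

Let $h=M_\Gamma\otimes I_d$. Define a skew-symmetric matrix $F_0$ with $10\times10$ blocks of order $N$ by
\[
(F_0)_{9,l}=I,\qquad(F_0)_{10,l}=g_l\quad(1\le l\le8),\qquad(F_0)_{9,10}=\theta h .
\]
The transposed blocks are determined by skew-symmetry, and all others are zero. Note that $\|F_0\|_2\le C$. Let $\mathcal U$ be the set of orthogonal matrices $U=\diag(U_1,\dots,U_{10})$ with blocks of order $N$.

\begin{lemma}\label{lem:cut}
Every $U\in\mathcal U$ satisfies $\|UF_0+F_0U^\top\|_F\ge4\theta\sqrt N(\sqrt\varphi-C\theta^2)$. There is a diagonal $U\in\mathcal U$ of trace zero with $\|UF_0+F_0U^\top\|_F=4\theta\sqrt{N\varphi}$.
\end{lemma}
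\begin{proof}
Computing block by block, we have $\|UF_0+F_0U^\top\|_F^2=2(\alpha^2+\delta^2)$, where
\[
\alpha=\theta\|U_9h+hU_{10}^\top\|_F,\qquad
\delta^2=\sum_{l=1}^8\Big(\|U_9+U_l^\top\|_F^2+\|U_{10}g_l+g_lU_l^\top\|_F^2\Big).
\]
Moreover, $\|D_sh+hD_s\|_F^2=8d\,u(s)$. For the second claim, take an optimal $s$ with zero sum, and set $U_9=U_{10}=D_s$ and $U_l=-D_s$ for $l\le8$.

For general $U$, the triangle inequality gives $\|U_{10}g_l-g_lU_9\|_F\le2\delta$. The case $l=8$ reads $\|U_{10}-U_9\|_F\le2\delta$, and so $\|U_9g_l-g_lU_9\|_F\le4\delta$ for all $l$. By Lemma \ref{lem:rigid}, both $U_9$ and $U_{10}$ are within $C(\delta+\sqrt m)$ of the same $D_s$. Since $\|h\|_2\le3$, the Cauchy--Schwarz inequality yields
\[
\theta\sqrt{8N\varphi}\le\alpha+C\theta(\delta+\sqrt m)\le(1+C^2\theta^2)^{1/2}(\alpha^2+\delta^2)^{1/2}+C\theta^3\sqrt N .
\]
This proves the first claim, as $\varphi\le3/2$.
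\end{proof}

\subsection{From Orthogonal Matrices to Involutions}

Fix once and for all ten distinct rational points $(x_j,y_j)$ on the unit circle with $x_j>y_j>0$. The numbers $\lambda_j=x_j^2-y_j^2$ are distinct and positive. Put $\Lambda=\diag(\lambda_1I_N,\dots,\lambda_{10}I_N)$, and let $\epsilon$ be the sign of $\gamma$. We define $r$ and matrices $K$, $F$, $\Sigma_U$ of order $2r$ as follows:
\[
\begin{array}{lllll}
\epsilon=-1:\ & r=5N,\ & K=\Lambda, & F=F_0, & \Sigma_U=U,\\[4pt]
\epsilon=+1: & r=10N,\ & K=\begin{bmatrix}\Lambda&0\\0&-\Lambda\end{bmatrix},\ & F=\begin{bmatrix}0&F_0\\-F_0&0\end{bmatrix},\ & \Sigma_U=\begin{bmatrix}0&U\\U^\top&0\end{bmatrix}.
\end{array}
\]
In both cases $F^\top=\epsilon F$. For $U\in\mathcal U$, taken symmetric if $\epsilon=-1$, a direct calculation gives
\begin{equation}\label{eq:double-up}
\|\Sigma_UF-\epsilon F\Sigma_U\|_F^2=\frac r{5N}\,\|UF_0+F_0U^\top\|_F^2 .
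\end{equation}
For $\epsilon=+1$ this uses the identity $U^\top(UF_0+F_0U^\top)U=U^\top F_0+F_0U$.

Let $\Lc(M)=KM+\epsilon MK$. This operator is self-adjoint and multiplies each block of order $N$ by a scalar. The nonzero scalars belong to a fixed finite set. The symmetric matrices in $\ker\Lc$ are those of the form $\Sigma_U$ with $U$ block diagonal, not necessarily orthogonal, and $F$ is orthogonal to $\ker\Lc$. Finally, put
\[
\eta=\theta^3,\qquad\Psi(\Sigma)=\|\Lc(\Sigma)-\eta F\|_F^2,\qquad
\mathcal J=\{\Sigma:\ \Sigma=\Sigma^\top,\ \Sigma^2=I,\ \Tr\Sigma=0\}.
\]

\begin{lemma}\label{lem:inv}
$\min_{\Sigma\in\mathcal J}\Psi(\Sigma)=\frac45\theta^8r\,\big(\varphi+O(\theta^2)\big)$.
\end{lemma}
\begin{proof}
It suffices to show that $\min\Psi^{1/2}=2\eta\theta\sqrt{r/5}\,(\sqrt\varphi+O(\theta^2))$. Let $\Sigma_0\in\mathcal J$ be the matrix $\Sigma_U$ for the diagonal $U$ of Lemma \ref{lem:cut}, so that $\Lc(\Sigma_0)=0$.

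\emph{Lower bound.} Let $\Sigma$ be a minimiser. Since $\Sigma^2=I$, the matrix $\Lc(\Sigma)$ is fixed by the orthogonal involution $M\mapsto\epsilon\Sigma M\Sigma$. Its distance to $\eta F$ is at least the distance from $\eta F$ to the fixed space, that is,
\begin{equation}\label{eq:fixed}
\Psi(\Sigma)^{1/2}\ge\tfrac\eta2\|F-\epsilon\Sigma F\Sigma\|_F=\tfrac\eta2\|\Sigma F-\epsilon F\Sigma\|_F .
\end{equation}
From $\Psi(\Sigma)\le\Psi(\Sigma_0)=\eta^2\|F\|_F^2$ we get $\|\Lc(\Sigma)\|_F\le C\eta\sqrt r$. Hence $\Sigma$ is within $C\eta\sqrt r$ of its projection onto $\ker\Lc$, which is symmetric. Replace the blocks of this projection by their orthogonal polar factors, chosen symmetric if $\epsilon=-1$. By Mirsky's inequality, this produces $U\in\mathcal U$ with $\|\Sigma-\Sigma_U\|_F\le C\eta\sqrt r$. Substituting $\Sigma_U$ for $\Sigma$ on the right of \eqref{eq:fixed} costs at most $C\eta^2\sqrt r=C\eta\theta^3\sqrt r$. The lower bound follows from \eqref{eq:double-up} and Lemma \ref{lem:cut}.

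\emph{Upper bound.} Let $\mathcal R(M)=\Sigma_0M\Sigma_0$. Since $\Sigma_0K\Sigma_0=-\epsilon K$, we have $\mathcal R\Lc=-\epsilon\Lc\mathcal R$. In particular, $\mathcal R$ preserves $\ker\Lc$, and $F_+=\frac12(F+\epsilon\mathcal R(F))$ is orthogonal to this kernel. Put $\Delta=\Lc^+(F_+)$, where $\Lc^+$ is the pseudoinverse. Then $\Lc(\Delta)=F_+$. Also $\|\Delta\|_2\le C$, because there are at most $400$ blocks.

The relations $F_+^\top=\epsilon F_+$ and $\Lc(M)^\top=\epsilon\Lc(M^\top)$ show that $\Delta$ is symmetric. The relation $\mathcal R(F_+)=\epsilon F_+$ shows that $\mathcal R(\Delta)=-\Delta$. Thus $(\Sigma_0+\eta\Delta)^2=I+\eta^2\Delta^2$, and
\[
\Sigma=(\Sigma_0+\eta\Delta)(I+\eta^2\Delta^2)^{-1/2}
\]
is a symmetric involution. Its trace is an integer depending continuously on $\eta$, so $\Sigma\in\mathcal J$. As $\|\Sigma-\Sigma_0-\eta\Delta\|_2\le C\eta^2$, we obtain
\[
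\Psi(\Sigma)^{1/2}\le\eta\|F-F_+\|_F+C\eta^2\sqrt r=\tfrac\eta2\|\Sigma_0F-\epsilon F\Sigma_0\|_F+C\eta^2\sqrt r .
\]
The first term equals $2\eta\theta\sqrt{r\varphi/5}$ by \eqref{eq:double-up} and Lemma \ref{lem:cut}.
\end{proof}

\subsection{From Involutions to Low-rank Matrices}

By the choice of $(x_j,y_j)$, there are rational diagonal matrices $V_1,V_2$ with $V_1^2+V_2^2=I$ and $V_1^2-V_2^2=K$. The matrix $V=[V_1\ V_2]^\top\in\R^{4r\times2r}$ satisfies $V^\top V=I$ and $V^\top JV=K$. Let $\Pi=VV^\top$, and define
\[
T_0=\tfrac12(I+\Pi),\qquad T_1=V\Big(\tfrac12K^2+\tfrac{\epsilon\eta}4\Lc(F)\Big)V^\top,\qquad
T=T_0+\gamma T_1,\qquad B=\frac{T-\gamma JTJ}{1-\gamma^2}.
\]
These matrices are rational and symmetric, and $B+\gamma JBJ=T$. Since $\|B-T_0\|_2=O(|\gamma|)$, we have $B\succ0$ once $|\gamma|$ is below an absolute constant.

\begin{lemma}\label{lem:lowrank}
Let $|\gamma|\le1/8$. There is a rational number $\beta_0$, computable in polynomial time, such that
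\[
\min_{\rank(X)\le r}\|X-B\|_\gamma^2=\beta_0+\frac{|\gamma|}8\min_{\Sigma\in\mathcal J}\Psi(\Sigma)+O(\gamma^2r).
\]
The same formula holds with the additional constraint $X\succeq0$.
\end{lemma}
\begin{proof}
Expanding the square gives
\begin{equation}\label{eq:expand}
\|X-B\|_\gamma^2=\|X-T_0\|_F^2+\gamma\,\ell(X)+\text{const},\qquad
\ell(X)=\langle X,JXJ\rangle-2\langle T_1,X\rangle .
\end{equation}
The orthogonal projectors of rank $r$ whose range lies in that of $\Pi$ are the matrices $X_\Sigma=\frac12V(I+\Sigma)V^\top$ with $\Sigma\in\mathcal J$. They all satisfy $\|X_\Sigma-T_0\|_F^2=\|T_0\|_F^2-r$. Up to terms that do not depend on $\Sigma$,
\[
\ell(X_\Sigma)=\tfrac14\Tr(\Sigma K\Sigma K)-\tfrac{\epsilon\eta}4\langle\Lc(F),\Sigma\rangle,\qquad
\Psi(\Sigma)=2\epsilon\Tr(\Sigma K\Sigma K)-2\eta\langle\Lc(F),\Sigma\rangle .
\]
Hence $\|X_\Sigma-B\|_\gamma^2=\beta_0+\frac{|\gamma|}8\Psi(\Sigma)$, where $\beta_0$ can be computed by evaluating both sides at any diagonal $\Sigma\in\mathcal J$. This proves the upper bound for both minima.

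Now let $X$ be any matrix of rank at most $r$. Let the columns of $Y\in\R^{4r\times r}$ be an orthonormal basis of a space containing the range of $X$, and put
\[
e_1=\|X-YY^\top T_0\|_F,\qquad e_2=\|(I-\Pi)Y\|_F .
\]
Since $T_0^2=I-\frac34(I-\Pi)$,
\[
\|X-T_0\|_F^2=e_1^2+\|(I-YY^\top)T_0\|_F^2=\|T_0\|_F^2-r+e_1^2+\tfrac34e_2^2 .
\]
Choose $\Sigma\in\mathcal J$ so that the range of $X_\Sigma$ contains that of $\Pi Y$. Then $X_\Sigma Y=\Pi Y$, which gives $\|YY^\top-X_\Sigma\|_F=\sqrt2\,e_2$. As $X_\Sigma T_0=X_\Sigma$, the distance $e=\|X-X_\Sigma\|_F$ satisfies
\[
e^2\le(e_1+\sqrt2\,e_2)^2\le4\big(e_1^2+\tfrac34e_2^2\big).
\]
We also have $|\ell(X)-\ell(X_\Sigma)|\le C\sqrt r\,e+e^2$. Inserting these bounds in \eqref{eq:expand} yields
\[
\|X-B\|_\gamma^2-\|X_\Sigma-B\|_\gamma^2\ge\big(\tfrac14-|\gamma|\big)e^2-C|\gamma|\sqrt r\,e\ge-2C^2\gamma^2r,
\]
which is the lower bound.
\end{proof}

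\begin{proof}[Proof of Theorem \ref{thm:weighted}]
By Lemmas \ref{lem:inv} and \ref{lem:lowrank}, either minimum equals
\[
\beta_0+\frac{|\gamma|\theta^8r}{10}\Big(\varphi+O(\theta^2+|\gamma|\theta^{-8})\Big).
\]
It is also at most $\|B\|_\gamma^2=O(r)$. Set $c_0=\theta^{10}$. If $X$ is within the factor $1+c_0|\gamma|$ of the minimum, then the rational number $\|X-B\|_\gamma^2$ determines $\varphi$ up to an additive error $O(\theta^2+c_0\theta^{-8})=O(\theta^2)$. We now choose $\theta$ so small that this error is below $\xi$, that $c_0\le1/8$, and that $B\succ0$.
\end{proof}

\section{Preconditioners via General Divergences}\label{sec:dichotomy}

We first record the tractable cases. For $t\ge0$, let $Q_tQ_t^\top=A+tI$ and define the \emph{shifted truncation}
\[
X_t=Q_t\big(Q_t^{-1}BQ_t^{-\top}\big)_r\,Q_t^\top,\qquad X_\infty=B_r .
\]
Then $0\preceq X_t\preceq B$, and the preconditioners in \eqref{eq:two} are $A+X_\infty$ and $A+X_0$.

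\begin{proposition}\label{prop:easy}
If $f''(x)=c(x+t)^{-2}$ with $c>0$ and $t\ge0$, then $X_t$ solves \eqref{eq:problem}. If $f''$ is constant, then $X_\infty$ solves \eqref{eq:problem}.
\end{proposition}
\begin{proof}
In the first case, $\D_f(P,S)=c\,\DLD(P+tI,S+tI)$, and we apply \cite[Theorem 1]{BA} to the pair $(A+tI,B)$. The second case is the Eckart--Young theorem.
\end{proof}

For all other seeds we transfer Theorem \ref{thm:weighted} by means of Lemma \ref{lem:local}. No computability assumption on $f$ is needed, since the reduction uses only finitely many rational constants that depend on it.

\begin{theorem}\label{thm:transfer}
Let $f$ be a seed, let $\tau>0$, and let $a<b$ be positive rationals for which $\gamma=\gamma(a,b)$ satisfies $0<|\gamma|\le c_0$. Unless $\PNP$, problem \eqref{eq:problem} has no $(1+c_0|\gamma|/4)$-approximation algorithm, even on inputs with
\[
A=\diag(aI_{2r},bI_{2r}),\qquad B\succ0,\qquad\|B\|_F\le\tau .
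\]
\end{theorem}
\begin{proof}
Put $\rho=1+c_0|\gamma|/4$, and choose $\zeta>0$ with $(1+\zeta)^4\rho\le1+c_0|\gamma|/2$. Decrease $\tau$ until Lemma \ref{lem:local} applies. Replace the two diagonal values of $Z$ by nearby rationals, giving $Z'$, and replace $\gamma$ by a nearby rational $\gamma'$ with $|\gamma|/2\le|\gamma'|\le|\gamma|$. We can do this so that the two sides of \eqref{eq:model} still agree to within a factor $1+\zeta$ for all $E$.

Let $B'\succ0$ be an input of Theorem \ref{thm:weighted} for the parameter $\gamma'$. Set $B=\sigma Z'^{-1}B'Z'^{-1}$, with a rational $\sigma>0$ of polynomial bit length such that $\|B\|_F\le\tau$. Let $X$ be the output of a $\rho$-approximation algorithm, and let $X^\circ$ minimise $\Hs_A(\,\cdot-B)$ over the feasible set of \eqref{eq:problem}. Comparison with the zero matrix shows that Lemma \ref{lem:local} applies to both. Therefore
\[
\Hs_A(X-B)\le2(1+\zeta)\D_f(A+X,S)\le2(1+\zeta)\rho\,\D_f(A+X^\circ,S)\le(1+\zeta)^2\rho\,\Hs_A(X^\circ-B).
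\]
So $\sigma^{-1}Z'XZ'$ solves the semidefinite version of the weighted problem for $B'$ to within the factor $(1+\zeta)^4\rho\le1+c_0|\gamma'|$. By Theorem \ref{thm:weighted}, this implies $\PNP$.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $f$ be a seed.
\begin{enumerate}
\item If $\D_f$ is a multiple of $\|P-S\|_F^2$, or of $\DLD(P+tI,S+tI)$ for some $t\ge0$, then \eqref{eq:problem} is solved by a shifted truncation.
\item Otherwise, for every $\kappa>1$ there is a $\rho>1$ such that \eqref{eq:problem} has no $\rho$-approximation algorithm unless $\PNP$. This holds even if $A$ is diagonal with two distinct eigenvalues, $r=n/4$, and both $A$ and $S$ have condition number at most $\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
The seeds in Proposition \ref{prop:easy} are exactly those for which $(f'')^{-1/2}$ is affine on $(0,\infty)$, and they generate the divergences in the first statement. For any other seed, let $x_0$ be given by Lemma \ref{lem:affine}. Since $\gamma(a,b)\to0$ as $a,b\to x_0$, there are rationals $a<b<\kappa a$ with $0<|\gamma(a,b)|\le c_0$. Apply Theorem \ref{thm:transfer} with $\tau=\kappa a-b$.
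\end{proof}

\begin{remark}
The order of the factor in Theorem \ref{thm:transfer} cannot be improved for any seed. By \eqref{eq:model} and Lemma \ref{lem:local}, the scaled truncation $Z^{-1}(ZBZ)_rZ^{-1}$ attains the ratio $(1+|\gamma|)/(1-|\gamma|)+o(1)$ on the same inputs as $\tau\to0$.
\end{remark}

\begin{remark}
Theorem \ref{thm:transfer} also holds for the objective $\D_f(S,A+X)$. Exchanging the arguments replaces the weight $1-s$ in \eqref{eq:taylor} by $s$, and $d_f(b+2,b+1)$ in the proof of Lemma \ref{lem:local} by $d_f(b+1,b+2)$. The rest of the argument is unchanged.
\end{remark}

\section{The von Neumann Divergence}\label{sec:vn}

In this section $f''(x)=1/x=\int_0^\infty(x+t)^{-2}dt$. By \eqref{eq:double},
\[
\DVN(P,S)=\int_0^\infty\DLD(P+tI,S+tI)\,dt .
\]
Problem \eqref{eq:problem} thus asks for a single update that is best on aggregate for all the shifted matrices $S+tI$. Each shift on its own is covered by Proposition \ref{prop:easy}.

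\subsection{Well-conditioned Matrices}

\begin{theorem}\label{thm:vn}
Fix $\kappa>1$, and consider \eqref{eq:problem} for $\DVN$ on inputs with $I\preceq A\preceq S\preceq\kappa I$.
\begin{enumerate}
\item The shifted truncation $X_{\sqrt\kappa}$ is within the factor $\cosh^2(\frac14\log\kappa)$ of the minimum.
\item Unless $\PNP$, there is no $(1+c\min\{1,\log^2\kappa\})$-approximation algorithm, where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $t=\sqrt\kappa$ and $g(x)=-\log(x+t)$. The ratio $f''/g''=(x+t)^2/x$ is at least $4t$ on $(0,\infty)$ and at most $(1+t)^2$ on $[1,\kappa]$. The spectrum of $A+X_t$ lies in $[1,\kappa]$. For every feasible $X$, Proposition \ref{prop:easy} and \eqref{eq:double} therefore give
\[
\DVN(A+X_t,S)\le(1+t)^2\D_g(A+X_t,S)\le(1+t)^2\D_g(A+X,S)\le\frac{(1+t)^2}{4t}\DVN(A+X,S).
\]
The last coefficient equals $\cosh^2(\frac14\log\kappa)$.

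For $a=1$ and $b=e^{2y}$ we have $w=y/\sinh y$, so $\gamma=y^2/12+O(y^4)$. Choose a rational $b<\kappa$ such that $y$ is comparable to $\min\{1,\log\kappa\}$, up to absolute constants, and $\gamma\le c_0$. Then apply Theorem \ref{thm:transfer} with $\tau=\kappa-b$.
\end{proof}

A shifted truncation is obtained from one symmetric eigendecomposition. Computing it to polynomially many bits changes the ratio by an arbitrarily small amount, since a nonzero minimum is at least exponentially small in a polynomial of the input length. For $1<\kappa\le2$, the best polynomial-time ratio is therefore $1+\Theta(\log^2\kappa)$ unless $\PNP$.

\subsection{Updates of Rank One}

The instances above have large rank. If $A$ may be ill-conditioned, then the usual quartic penalty for sign vectors shows that rank one is already hard, although only at high accuracy.

\begin{theorem}\label{thm:one}
Unless $\PNP$, problem \eqref{eq:problem} for $\DVN$ has no $(1+2^{-6n})$-approximation algorithm, even if $r=1$ and $A$ is diagonal.
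\end{theorem}
\begin{proof}
Let $\Gamma$ be a graph of maximum degree at most three on $n$ vertices, with $n$ large. Put $A=\diag(a_1,\dots,a_n)$ with $a_i=256^i$, and $Z=A^{-1/4}$. Then $\Hs_A(E)=\|ZEZ\|_W^2$, where $\|E\|_W^2=\sum_{i,j}W_{ij}E_{ij}^2$ and
\[
W_{ii}=1,\qquad W_{ij}=\frac{k\log256}{16^k-16^{-k}}\quad\text{for }k=|i-j|\ge1 .
\]
All entries of $W$ lie in $[16^{-n},1]$. The off-diagonal entries in a row sum to at most $4/5$, so $W\succeq I/5$. Let $\eta=2^{-5n}$, and define $B'_{ii}=\sum_jW_{ij}$ and $B'_{ij}=-\eta(M_\Gamma)_{ij}/W_{ij}$ for $i\ne j$. This matrix is positive definite by diagonal dominance, and $\|B'\|_F^2=O(n)$. With $z_i=v_i^2-1$,
\[
\|vv^\top-B'\|_W^2=z^\top Wz+2\eta\,v^\top M_\Gamma v+\text{const}.
\]
Let $s$ be the vector of signs of $v$, and put $e=\|v-s\|_2\le\|z\|_2$. The first two terms are at least
\[
2\eta\,s^\top M_\Gamma s+e^2/5-2\eta(6\sqrt n\,e+3e^2)\ \ge\ 2\eta\,s^\top M_\Gamma s-O(\eta^2n),
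\]
and they equal $2\eta\,s^\top M_\Gamma s$ when $v=s$. Now $s^\top M_\Gamma s$ is $4u(s)$ minus twice the number of edges. Thus the minimum over $v$, which is $O(n)$, equals $8\eta\min_su(s)+O(\eta^2n)$ plus a constant that can be computed to any polynomial number of bits. Knowing it to within $O(n2^{-6n})$ determines $\min_su(s)$, which is NP-hard to compute.

Round $B'$ entrywise to within $2^{-10n}$, obtaining a rational $B''\succ0$, and set $B=2^{-20n}Z^{-1}B''Z^{-1}$. The rounding changes the minimum by $O(n^{3/2}2^{-10n})$, and $\|B\|_F=O(\sqrt n\,2^{-16n})$. Let $X$ be either the output of the algorithm or a feasible minimiser of $\Hs_A(\,\cdot-B)$. We claim that
\[
\|X-B\|_F^2\le8a_n\|B\|_F^2 .
\]
For the minimiser, this follows from $\|E\|_F^2/a_n\le\Hs_A(E)\le\|E\|_F^2$. For the output, we have $\DVN(A+X,S)\le2\DVN(A,S)\le\|B\|_F^2<1$. An eigenvalue of $A+X$ above $4a_n$ would contribute at least $d_f(4a_n,2a_n)>1$ to \eqref{eq:double}. So both spectra lie in $[1,4a_n]$, where $f''\ge1/(4a_n)$, and the claim follows.

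Consequently, every $M$ on the segment from $S$ to $A+X$ satisfies $A\preceq M\preceq(1+2^{-10n})A$. The representation
\[
\Hs_M(E)=\int_0^\infty\big\|(M+tI)^{-1/2}E(M+tI)^{-1/2}\big\|_F^2\,dt
\]
shows that $\Hs_M(E)$ is decreasing in $M$ and homogeneous of degree $-1$. By \eqref{eq:taylor}, $\DVN(A+X,S)$ and $\frac12\Hs_A(X-B)$ agree to within the factor $1+2^{-10n}$. Evaluating $\|2^{20n}ZXZ-B''\|_W^2$ at the output therefore gives the required minimum to within $O(n2^{-6n})$.
\end{proof}

\section{Summary \& Outlook}\label{sec:summary}

We have classified the seeds for which an optimal low-rank update of a real positive definite matrix can be computed, with the rank part of the input and assuming $\mathrm P\ne\mathrm{NP}$. The tractable seeds are those for which $(f'')^{-1/2}$ is affine. Their minimisers are the two preconditioners of \cite{BA} and the shifted truncations between them. Every other seed leads to a problem without a polynomial-time approximation scheme. For the von Neumann divergence and condition numbers near one, a shifted truncation is as good as any efficient algorithm, up to a constant factor in the excess divergence.

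The constant $c_0$ produced by the proof is very small, so the results rule out exact formulas and approximation schemes, and leave room for useful approximations. They concern the value of the divergence and say nothing about the number of conjugate gradient iterations. For large $\kappa$, Theorem \ref{thm:vn} leaves a gap between a constant and a ratio of order $\sqrt\kappa$. It would be interesting to know whether combining truncations at several shifts gives a ratio independent of $\kappa$. We have also not treated complex Hermitian updates, for which Lemma \ref{lem:cut} would need an additional constraint to exclude complex phases.

\end{document}
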